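# Between Two Staircases: When Monotone Functions Can Be Learned Instance-Optimally

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner queries an unknown monotone function on $[0,1]^d$ until it can certify an $L^p$ approximation. It is instance-optimal if, on every function, its number of queries is within a polylogarithmic factor of the smallest certificate. Such learners were known for $d=1$. We show that their existence in higher dimensions depends on the norm. One greedy algorithm is instance-optimal whenever $d\le\max\{4,p/(p-1)\}$, whereas every algorithm loses a polynomial factor when $d>p/(p-1)+3$. Instance optimality therefore holds in every dimension exactly when $p=1$, and for every $p$ exactly when $d\le4$. Allowing the learner any constant relative slack in accuracy restores a polylogarithmic ratio in all cases.

## 1 Introduction

Many functions that are expensive to evaluate are known to be monotone. The failure probability of a system, for example, may increase with each of several loads. Every evaluation then bounds the function from below on one orthant and from above on the opposite orthant. A learner can stop, with a guarantee, once the two resulting staircases are close.

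The number of evaluations required varies greatly between functions. Two suffice for a constant function, while the worst case in $L^1$ needs order $\varepsilon^{-d}$ for accuracy $\varepsilon$ [9]. The natural benchmark is thus the smallest set of points that certifies the function at hand. Gaillard, Gerchinovitz and de Montbrun [3] matched this benchmark up to logarithmic factors for functions of one variable. To our knowledge, whether this is possible was open for every $d\ge2$.

**Contributions.** Write $p'=p/(p-1)$, with $p'=\infty$ for $p=1$. We give a deterministic algorithm whose ratio to the benchmark is polylogarithmic in $1/\varepsilon$ if $d\le4$ or $d\le p'$. We prove that the ratio of every algorithm is polynomial if $d>p'+3$. This gives the following picture.

| | $d\le4$ | $d=5$ | $d\ge6$ |
|---|---|---|---|
| $p=1$ | polylogarithmic | polylogarithmic | polylogarithmic |
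| $p=2$ | polylogarithmic | open | polynomial |
| $p>2$ | polylogarithmic | polynomial | polynomial |

The classification is complete for $p=1$ and for all real $p>2$. For $1<p\le2$, we leave at most three dimensions undecided. For $p=1$, which includes certified integration, we also show that the optimal power of the logarithm lies between $d-4$ and $d+3$.

## 2 Related work

Worst-case rates for monotone functions were obtained by Kiefer [6] and Novak [8] in one dimension, and by Papageorgiou [9] in several. Hinrichs, Novak and Woźniakowski [4] proved a curse of dimensionality.

The closest work is [3], which analyses GreedyBox, a descendant of Novak's algorithm, for $d=1$, integer $p$ and any known measure. Our algorithm is its multivariate analogue for the uniform measure. In one dimension, the region between the staircases is a chain of rectangles, one per query. In higher dimensions it can have far more pieces than there are queries, and our results turn on how its volume is spread among them.

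For Lipschitz functions, instance-dependent guarantees are known for univariate integration [2] and certified optimisation [1]. In multi-objective optimisation, the region between two staircases serves as a search space [7, 11]. Vassilvitskii and Yannakakis [12] showed that competing with the smallest approximate Pareto set requires slack from three objectives onwards. Their criterion is worst-case domination rather than an integral norm.

## 3 Preliminaries

**Order.** Vectors are compared coordinatewise, and $[a,b]=\{x:a\le x\le b\}$. A set is *order-convex* if it contains $[a,b]$ whenever it contains $a$ and $b$. A function is *monotone* if $a\le b$ implies $f(a)\le f(b)$.

**Envelopes.** Let $f:[0,1]^d\to[0,1]$ be monotone and $1\le p<\infty$. For a finite set $S$ of query points, define
$$L_S(x)=\max\big(\{0\}\cup\{f(q):q\in S,\ q\le x\}\big),\qquad U_S(x)=\min\big(\{1\}\cup\{f(q):q\in S,\ q\ge x\}\big).$$
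The *width* is $w_S=U_S-L_S$ and the *error* is $e(S)=\|w_S\|_p$, under Lebesgue measure. We drop $S$ when it is clear.

Both envelopes are monotone and agree with $f$ on $S$. The best $L^p$ accuracy that can be guaranteed from $S$ is therefore exactly $e(S)/2$. For $p=1$, the same holds for estimating $\int f$.

**Problem setup.** Given $0<\varepsilon\le1/2$, an algorithm queries $f$ adaptively and may stop only when $e(S)\le\varepsilon$. It may be randomised. The benchmark is
$$N(f,\varepsilon)=\min\{|S|:e(S)\le\varepsilon\}.$$
The algorithm's *ratio* at $\varepsilon$ is the supremum over $f$ of its expected number of queries divided by $N(f,\varepsilon)$. Throughout, $\Lambda=\log_2(1/\varepsilon)$, and $c,C$ are positive constants that depend only on $d$ and $p$.

## 4 Greedy box splitting

We first present the algorithm and its guarantees. Full proofs are in Appendix A.

### 4.1 Algorithm overview

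For $a\le b$, every value between $L(b)$ and $U(a)$ remains possible at every point of $[a,b]$. We give this pair the score
$$\operatorname{vol}[a,b]\cdot\big(U(a)-L(b)\big)_+^p,$$
and write $v(S)$ for the supremum of all scores.

> **Algorithm 1.** Start from $S=\emptyset$. While $e(S)>\varepsilon$:
> 1. Choose $a\le b$ with score at least $v(S)/2$.
> 2. Query $(a+b)/2$ and add it to $S$.

Whatever the answer, each query lowers $e^p$ by at least $cv$.

### 4.2 Guarantees in arbitrary dimension

**Theorem 4.1.** *For all $d$, $p$ and $0<\gamma\le1/2$, Algorithm 1 makes at most $C\gamma^{-p}\Lambda^{d+2}N(f,(1-\gamma)\varepsilon)$ queries.*

**Theorem 4.2.** *If $d\le p'$, Algorithm 1 makes at most $C\Lambda^{d+3}N(f,\varepsilon)$ queries.*

*Proof sketch.* The unresolved part of an orthant is covered by polylogarithmically many dyadic boxes. When $d\le p'$, this shows that no query, however fortunate, lowers $e^p$ by much more than $v$. The standard analysis of greedy covering [5] then applies. For other $d$, a weaker estimate suffices once slack is allowed. ∎

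### 4.3 Removing the slack up to dimension four

For $d=1$, one of the $|S|+1$ rectangles carries its share of the error. The next theorem extends this fact to $d\le4$.

**Theorem 4.3.** *If $d\le4$, $|S|=n\ge1$ and $e=e(S)>0$, then*
$$v(S)\ge\frac{c\,e^p}{n\log_2^C(2n/e)}.$$

*Proof sketch.* From a point between the staircases, shoot a ray in each of the $2(d+1)$ axis directions. Each ray stops at an orthant. An orthant can serve many separated points only if it extends far in at least two coordinates. Since the staircases cannot cross, there are too few such coordinates when $d\le3$. When $d=4$ there are exactly enough, but every arrangement of them yields a contradiction. ∎

It follows that any certificate can be improved slightly by doubling its size, which pays for the slack in Theorem 4.1.

**Theorem 4.4.** *If $d\le4$, then for every $p$ Algorithm 1 makes at most $C\Lambda^CN(f,\varepsilon)$ queries.*

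## 5 Lower bounds

From five dimensions onwards, $O(m^2)$ queries can confine all uncertainty to $m^3$ cells that reveal nothing about one another. We use these cells to hide valuable queries. Full proofs are in Appendix B.

**Theorem 5.1.** *If $d>p'+3$, there are arbitrarily small $\varepsilon$ at which every algorithm has ratio at least $\varepsilon^{-c}$.*

**Theorem 5.2.** *If $d\ge5$, then for every $p$ there are arbitrarily small $\varepsilon$ at which every algorithm has ratio at least $c\Lambda^{d-4}$.*

*Proof sketch.* We raise the function in a small random fraction of the cells. One query at the corner of a raised cell removes much more error than a query anywhere else. A certificate lists these corners, whereas an algorithm must search for them or make up the difference with many less useful queries. ∎

## 6 Conclusion

Certified learning of monotone functions can be instance-optimal in every $L^p$ norm up to dimension four, and no further. Only for $L^1$ is it possible in all dimensions. The range $\max\{4,p'\}<d\le p'+3$ remains open; for integer $p$, it contains only $p=2$, $d=5$. We have not optimised the power of the logarithm in Theorem 4.4, which is large.

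## A Theoretical results for greedy box splitting

### A.1 Definitions

Let $D=d+1$. The *gap* is the order-convex set
$$G=\{(x,t)\in(0,1)^D:L(x)<1-t<U(x)\}.$$
If $(a,t)\le(b,t')$ both lie in $G$, then $U(a)-L(b)>t'-t$, so
$$v\ge\operatorname{vol}[a,b]\,(t'-t)^p.\tag{1}$$
A query at $o$ would move the two envelopes by
$$\varphi_o(x)=(f(o)-L(x))_+\mathbf 1[x\ge o],\qquad\psi_o(x)=(U(x)-f(o))_+\mathbf 1[x\le o].$$

### A.2 Supporting lemmas

The first lemma is a continuous form of the diagonal count of grid cells used, for example, in [11, Theorem 4.3].

**Lemma A.1.** *An order-convex set $E\subseteq[0,1]^k$ of volume $\theta>0$ contains a cube of side $\theta/(2k)$.*

*Proof.* The maps $(z,t)\mapsto z+t\mathbf 1$, with $z$ in one of the $k$ facets through the origin, have Jacobian one and cover the unit cube. Hence, for some $z$, the interval $\{t:z+t\mathbf 1\in E\}$ is longer than $\theta/(2k)$. Order-convexity gives the cube. ∎

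**Lemma A.2.** *If $e>0$, then $v\ge(e^p/(2D))^{d+p}$, and a step of Algorithm 1 lowers $e^p$ by at least $2^{-d-p-1}v$.*

*Proof.* We have $\operatorname{vol}G=\int w\ge e^p$, so the first claim follows from Lemma A.1 and (1).

Let $q$ be the queried midpoint and $h=U(a)-L(b)$. If $f(q)\ge L(b)+h/2$, then $L$ rises by at least $h/2$ on $[q,b]$. Otherwise $U$ falls by at least $h/2$ on $[a,q]$. In both cases, $w^p$ falls by at least $(h/2)^p$ on a set of volume $2^{-d}\operatorname{vol}[a,b]$. ∎

**Lemma A.3.** *Let $v>0$ and $B=\lceil\log_2(1/v)\rceil+1$. For every $o$,*

1. *$\int\varphi_o^p\le CvB^{d+1}$;*
2. *if $d\le p'$, then $\int\varphi_ow^{p-1}\le CvB^{d+2}$.*

*The same bounds hold for $\psi_o$.*

*Proof.* Write $\varphi=\varphi_o$ and $\mathcal D=\{1,1/2,\dots,2^{1-B}\}$. Points with $\varphi(x)<v$, or with $0\le x_k-o_k<v$ for some $k$, contribute at most $(d+1)v$ to either integral.

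Label every other point by $\rho\in\mathcal D^d$ and $\eta\in\mathcal D$ such that
$$\rho/2\le x-o\le\rho,\qquad\eta\le\varphi(x)\le2\eta.$$
The point lies in $R=[o,o+\rho]$. Since $U(o)\ge f(o)$, the score of the pair $(o,x)$ gives
$$\eta^p\operatorname{vol}R\le2^dv.\tag{2}$$
Summing over at most $B^{d+1}$ labels proves the first bound, and also the second if $p=1$.

Let $p>1$. Points with $w\le2\varphi$ are covered by the first bound. At the others, $U-f(o)=w-\varphi$ exceeds both $v$ and $w/2$. Give them a further label $h\in\mathcal D$ with $h\le U-f(o)\le2h$, so that $w\le4h$. All points with the same labels lie in the order-convex set
$$E=\{x\in R\cap[0,1]^d:L(x)\le f(o),\ U(x)\ge f(o)+h\}.$$
Put $\theta=\operatorname{vol}E/\operatorname{vol}R$. Any $a\le b$ in $E$ satisfy $U(a)-L(b)\ge h$. Lemma A.1, rescaled to $R$, therefore gives $h^p\theta^d\operatorname{vol}R\le Cv$. These points contribute at most
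$$C\eta h^{p-1}\theta\operatorname{vol}R=C\,(\eta^p\operatorname{vol}R)^{1/p}\,(h^p\theta^{p'}\operatorname{vol}R)^{1/p'}\le Cv,$$
by (2) and $\theta^{p'}\le\theta^d$. There are at most $B^{d+2}$ labels.

Replacing $f(x)$ by $1-f(\mathbf 1-x)$ gives the bounds for $\psi_o$. ∎

### A.3 Proof of Theorems 4.1 and 4.2

Let $S^*$ be any set of $N$ points, with width $w^*$ and error $e^*$. Pointwise,
$$w-w^*\le\max_{o\in S^*}\varphi_o+\max_{o\in S^*}\psi_o.\tag{3}$$
While the algorithm runs, $e>\varepsilon$, so Lemma A.2 gives $B\le C\Lambda$.

For Theorem 4.1, take a smallest $S^*$ with $e^*\le(1-\gamma)\varepsilon$. By (3), the triangle inequality and Lemma A.3(1),
$$\gamma e\le e-e^*\le2\,(CNv\Lambda^{d+1})^{1/p}.$$
Each step thus multiplies $e^p$ by at most $1-c\gamma^p/(N\Lambda^{d+1})$. Since $e^p$ starts at $1$, it reaches $\varepsilon^p$ within $C\gamma^{-p}N\Lambda^{d+2}$ steps.

For Theorem 4.2, take a smallest $S^*$ with $e^*\le\varepsilon$. By convexity, (3) and Lemma A.3(2),
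$$e^p-\varepsilon^p\le p\int w^{p-1}(w-w^*)\le CNv\Lambda^{d+2}.$$
Each step therefore multiplies $e^p-\varepsilon^p$ by at most $1-c/(N\Lambda^{d+2})$. By Lemma A.2, each step also lowers it by at least $c\varepsilon^{p(d+p)}$. After $CN\Lambda^{d+3}$ steps it is below this amount, and one more step ends the run. ∎

### A.4 Proof of Theorem 4.3

**Apexes.** Let $P=\{(q,1-f(q)):q\in S\}$. With $\mathbf e_i$ the unit vectors of $\mathbb R^D$, define
$$P^+=P\cup\{\mathbf e_i:i\le D\},\qquad P^-=P\cup\{\mathbf 1-\mathbf e_i:i\le D\}.$$
We call their elements *apexes*. The gap consists of the points of $[0,1]^D$ that are neither above an element of $P^+$ nor below an element of $P^-$. By monotonicity,
$$\text{no element of }P^+\text{ is smaller than an element of }P^-\text{ in every coordinate.}\tag{4}$$

For $z\in G$, the line through $z$ in direction $i$ meets $G$ in an open interval, its *$i$-fibre*, of length $\ell_i(z)$. Note that $\ell_D(x,t)=w(x)$. The upper endpoint lies above some $\pi^{i,+}(z)\in P^+$, and the lower endpoint lies below some $\pi^{i,-}(z)\in P^-$. We break ties in a fixed order. For $k\ne i$,
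$$z_i-\ell_i\le\pi^{i,-}_i<z_i<\pi^{i,+}_i\le z_i+\ell_i,\qquad\pi^{i,+}_k\le z_k\le\pi^{i,-}_k.\tag{5}$$
We call $\tau=(i,\pm)$ a *type*, and $i$ its *owner*.

**Profiles.** Give $G$ the measure $\mu$ with density $w(x)^{p-1}\le1$, so that $\mu(G)=e^p$. Put $\xi=e^p/(16D(n+D))$. Let $H$ consist of the points of $G$ that lie in the middle half of their $D$-fibre and differ from every apex by more than $\xi$ in every coordinate. Then
$$\mu(H)\ge e^p/2-4D(n+D)\xi=e^p/4.$$

For $z\in H$, round each $\ell_i(z)$ up to a power of two $\delta_i$. Likewise, round each $|z_k-\pi^\tau_k(z)|$ up to a power of two $\sigma^\tau_k$. These numbers form the *profile* of $z$. There are at most $K=(1+\log_2(1/\xi))^{D+2D^2}$ profiles.

**Lemma A.4.** *If $D\le5$, the points with a given profile have volume at most $5\cdot2^D(n+D)\prod_i\delta_i$.*

*Proof.* Rescale each coordinate $i$ by $1/\delta_i$. The fibres of these points now have length at most $1$, and the $\sigma^\tau_k$ remain powers of two. Let $Z$ be the set of these points in a translate of $2\mathbb Z^D$. By averaging over translates, it suffices to show that $|Z|\le5(n+D)$. Assume $Z\neq\emptyset$.

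Distinct points of $Z$ are incomparable. Otherwise order-convexity would place both $z\in Z$ and $z+2\mathbf e_i$ in $G$ for some $i$.

Define $F(\tau)=\{k:\sigma^\tau_k>1\}$. This set excludes the owner of $\tau$, and $|z_k-\pi^\tau_k(z)|>1$ for $k\in F(\tau)$. Two points of $Z$ with the same apex $\pi^\tau$ lie on the same side of it in each coordinate, so
$$|z_k-z'_k|<\sigma^\tau_k/2\quad\text{for all }k.\tag{6}$$
In particular, they agree outside $F(\tau)$. If some $|F(\tau)|\le1$, incomparability makes $\pi^\tau$ injective on $Z$, and $|Z|\le n+D$. We may thus assume that every $|F(\tau)|\ge2$.

For $i\ne j$, we cannot have both $j\in F(i,+)$ and $i\in F(j,-)$. By (5), $\pi^{i,+}(z)$ would then be smaller than $\pi^{j,-}(z)$ in every coordinate, contradicting (4). Consequently,
$$4D\le\sum_\tau|F(\tau)|\le D(D-1).$$
This forces $D=5$ and $|F(\tau)|=2$ for all $\tau$. Moreover, for each $i\ne j$, exactly one of $j\in F(i,+)$ and $i\in F(j,-)$ holds.

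*Finding a cycle.* We claim that there is a cyclic sequence of four or five distinct coordinates $(i_t)$, and types $\tau_t$ owned by $i_t$, such that
$$F(\tau_t)=\{i_{t+1},i_{t+2}\}.$$

Consider the statements $j\in F(i,+)$ and $i\in F(j,+)$. Colour the pair $\{i,j\}$ red if both hold and blue if neither does. Draw an arc $i\to j$ if only the first holds. Then $F(i,+)$ consists of the red neighbours and out-neighbours of $i$, and $F(i,-)$ of its blue neighbours and out-neighbours.

Both sets have size two. Each vertex therefore has equal red and blue degrees, and equal in- and out-degrees. The arcs thus form a subgraph of the complete graph on five vertices with even degrees and an even number of edges. Up to relabelling, this leaves four cases.

| Arcs | Structure | Cyclic sequence |
|---|---|---|
| 0 | red pairs $\{i,i\pm1\}$, blue pairs $\{i,i\pm2\}$, modulo 5 | $0,1,4,3$ |
| 4 | $1\to2\to3\to4\to1$ | $1,2,3,4$ |
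| 6 | $0\to1\to2\to0$ and $0\to3\to4\to0$ | $0,1,3,2,4$ |
| 10 | $i\to i+1$ and $i\to i+2$, modulo 5 | $0,1,2,3,4$ |

In each sequence, the two successors of a vertex are two out-neighbours, an out-neighbour and a coloured neighbour, or two neighbours of the same colour. This proves the claim.

*Following the cycle.* Suppose $z,z'\in Z$ differ only in coordinates $j$ and $k$, with $z'_j<z_j$ and $z'_k>z_k$. Then
$$z'_k-z_k>\sigma^\tau_k/2\quad\text{for both types }\tau\text{ owned by }j.\tag{7}$$
Indeed, by (5), $z$ lies above $\pi^{j,+}(z')$ in every coordinate except $k$. As $z\in G$, we get $z_k<\pi^{j,+}_k(z')$, which gives (7) for $(j,+)$. In the same way $z'_k>\pi^{j,-}_k(z)$, which gives (7) for $(j,-)$.

Points of $Z$ that share an apex $\pi^{\tau_t}$ differ only in coordinates $i_{t+1}$ and $i_{t+2}$. Being incomparable, they can be ordered so that the former decreases and the latter increases. Let $M_t$ send each point to the next in this order. This partial map is injective, and it is undefined on at most $n+D$ points.

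If $|Z|>5(n+D)$, the composition of all the $M_t$ is defined at some $z$. By (7), $M_t$ raises coordinate $k=i_{t+2}$ by more than $\sigma^{\tau_{t+1}}_k/2$. By (6), $M_{t+1}$ lowers it by less than this amount, and no other map changes it. The composition therefore sends $z$ to a distinct point above $z$, contradicting incomparability. ∎

**Extracting a box.** Let $\kappa=1/(4^{p+1}DK)$ and $H_0=H$. We obtain $H_i$ from $H_{i-1}$ as follows. In each $i$-fibre and for each profile, consider the points of $H_{i-1}$ with that profile, and remove those within $\kappa\delta_i$ of their supremum.

To bound the removed mass, let $(x,t)\in H$. The width is at least $w(x)/4$ along each of its fibres. This is clear for the $D$-fibre. If $(x',t)\in G$ with $x'\ge x$, then $U(x')\ge U(x)\ge1-t+w(x)/4$ and $L(x')<1-t$. The case $x'\le x$ is symmetric.

The density at a removed point is thus at most $4^{p-1}$ times the average density on its fibre. We remove at most a fraction $2\kappa K$ of each fibre's length. Hence
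$$\mu(H_D)\ge e^p/4-2\cdot4^{p-1}D\kappa Ke^p=e^p/8.$$
Some profile has mass at least $e^p/(8K)$ in $H_D$. Its density is at most $\delta_D^{p-1}$, so Lemma A.4 gives
$$\delta_1\cdots\delta_d\,\delta_D^p\ge c\,e^p/(nK).$$

From a point of $H_i$ with this profile, we can move at least $\kappa\delta_i$ in direction $i$ to a point of $H_{i-1}$ with the same profile. Doing so for $i=D,\dots,1$ yields $z,z'\in G$ with $z'\ge z+\kappa\delta$. By (1),
$$v\ge\kappa^{d+p}\delta_1\cdots\delta_d\,\delta_D^p\ge\frac{c\,e^p}{nK^{d+p+1}}.\qquad∎$$

### A.5 Proof of Theorem 4.4

Let $N=N(f,\varepsilon)$. Lemma A.2 gives $N\le C\varepsilon^{-p(d+p)}$, so $\log N\le C\Lambda$.

For the analysis only, start from a smallest certificate and take $N$ greedy steps, stopping early if $e\le\varepsilon/2$. By Theorem 4.3 and Lemma A.2, each step multiplies $e^p$ by at most $1-c/(N\Lambda^C)$. Hence $N(f,(1-\gamma)\varepsilon)\le2N$ for some $\gamma\in[c\Lambda^{-C},1/2]$. Theorem 4.1 completes the proof. ∎

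## B Theoretical results for the lower bounds

### B.1 Definitions

Let $k=d-3\ge2$. The construction takes an integer $r\ge2$, a height $\eta\in(0,1]$ and a monotone *pattern* $\chi:[0,1)^k\to\{-1,0,1\}$. The pattern is constant on each cell of a grid with $n_0$ half-open cells. Put
$$A=\operatorname{vol}\{\chi=0\},\qquad\alpha=\sup_{q:\,\chi(q)=0}\operatorname{vol}\{z\le q:\chi(z)=0\},\qquad\beta=\operatorname{vol}\{\chi<0\},\qquad V=\eta A.$$
We assume that $A>0$ and
$$\alpha+\eta^pr^2\beta\le2^kk!\,V/r.\tag{8}$$
Set $m=r(n_0+1)$ and $n=m^3/r=m^2(n_0+1)\ge32$.

**Coordinates.** We use values in $[0,m]$ and points
$$x=(u,z,x_d),\qquad u\in[0,m)^2,\quad z\in[0,m)^2\times[0,1)^{k-2},\quad x_d\in[0,m).$$
Rescaling to the unit domain and range multiplies $e^p$ by $m^{-5-p}$. On the omitted upper faces all functions take the value $m$, so queries there do not affect the error.

Define the following monotone functions, where $\{z\}$ is the vector of fractional parts:
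$$s=\operatorname{sgn}(\lfloor u_1\rfloor+\lfloor u_2\rfloor-m+1),\qquad\hat s=\operatorname{sgn}(\lfloor u_1/r\rfloor+\lfloor u_2/r\rfloor-m/r+1),$$
$$\hat t=\operatorname{sgn}(\lfloor z_1\rfloor+\lfloor z_2\rfloor-m+1),\qquad t=\begin{cases}\hat t&\text{if }\hat t\ne0,\\ \chi(\{z\})&\text{if }\hat t=0,\end{cases}\qquad h=\lfloor x_d\rfloor.$$
Note that $s=\hat s$ whenever $\hat s\ne0$.

**Background.** The next two functions interlock cyclically, much like the three families of rods in lower bounds for binary space partitions [10]. Let
$$g=\max\big\{m\mathbf 1[s>0,t\ge0],\ (h+1)\mathbf 1[t>0],\ h\mathbf 1[s\ge0],\ (h+\eta)\mathbf 1[\hat s>0,\hat t\ge0]\big\}.$$
Let $\bar g$ be the minimum of $m$ and those of the following bounds that apply:
$$0\text{ if }s<0,\ t\le0;\qquad h+1\text{ if }s\le0;\qquad h+\eta\text{ if }t<0;\qquad h\text{ if }\hat t<0.$$
Both functions are monotone, and the interval $[g,\bar g]$ is as follows.

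| | $s<0$ | $s=0$ | $s>0=\hat s$ | $\hat s>0$ |
|---|---|---|---|---|
| $t>0$ | $h+1$ | $h+1$ | $m$ | $m$ |
| $t=0$ | $0$ | $[h,h+1]$ | $m$ | $m$ |
| $t<0=\hat t$ | $0$ | $[h,h+\eta]$ | $[h,h+\eta]$ | $h+\eta$ |
| $\hat t<0$ | $0$ | $h$ | $h$ | $h$ |

Write $W=\bar g-g$ and $\mathcal E=\int W^p$. Points with $s=t=0$ are *tall*, and the other points with $W>0$ are *shallow*.

A *block* is the product of an $r\times r$ grid square with $\hat s=0$, a unit grid cube with $\hat t=0$, and a unit interval on which $h$ is constant. The shallow part of a block has volume at most $r^2\beta$.

**Instances.** There are $m^3$ unit grid cubes on which $s=\hat t=0$. For the $j$-th, let $o_j$ be its lower corner, let $y_j=h(o_j)+\eta$, and let $C_j$ be its subset where $t\le0$. The tall part of $C_j$ has volume $A$. For $J\subseteq\{1,\dots,m^3\}$, define
$$f_0=\max\{g,\ (h+\eta)\mathbf 1[s>0,\hat t\ge0]\},\qquad f_J=\max\Big\{f_0,\ \max_{j\in J}y_j\mathbf 1[x\ge o_j]\Big\}.$$
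These functions are monotone. The table gives $g\le f_0\le f_J\le\bar g$ and $\{x\ge o_j:f_0(x)<y_j\}=C_j$. Thus $f_J$ equals $y_j$ on $C_j$ for $j\in J$, and equals $f_0$ elsewhere.

### B.2 Supporting lemmas

**Lemma B.1.** *If $|J|\ge n/2$, some set of at most $9n$ queries to $f_J$ has $e^p\le\mathcal E-nV/4$.*

*Proof.* Each one-sided condition on $s$ or $\hat t$ describes a union of at most $m$ orthants. The corresponding numbers are $m/r$ for $\hat s$ and $m(n_0+1)$ for $t$, and $h$ takes $m$ values. Each of the four terms of $g$ is therefore a maximum of at most $n$ functions of the form $y\mathbf 1[x\ge a]$. Querying their corners $a$ ensures $L\ge g$.

Similarly, each of the four bounds defining $\bar g$ is a minimum of at most $n$ constant bounds on open lower orthants. Querying just below their corners ensures $U\le\bar g$ outside a set of arbitrarily small volume.

Finally, query $o_j$ for $\lceil n/2\rceil$ indices $j\in J$. Each such query lowers the bound on the width from $1$ to $1-\eta$ on the tall part of $C_j$, which saves at least $\eta A=V$. ∎

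**Lemma B.2.** *Let $S$ be a set of queries to $f_J$, and let $Y$ count the indices $j\in J$ for which $S$ meets $C_j$. Then*
$$\mathcal E-e(S)^p\le C_1V\,(|S|/r+Y),$$
*where $C_1$ depends only on $d$ and $p$.*

*Proof.* For $g(q)\le y\le\bar g(q)$, define
$$\Phi^+(q,y)=\int_{x\ge q}W^{p-1}(y-g)_+,\qquad\Phi^-(q,y)=\int_{x\le q}W^{p-1}(\bar g-y)_+.$$
By convexity, $W^p-w_S^p\le pW^{p-1}\big[(L_S-g)+(\bar g-U_S)\big]$. A query $q$ returns $f_0(q)$ unless $q\in C_j$ with $j\in J$, in which case $q\ge o_j$ and it returns $y_j\ge f_0(q)$. Therefore
$$\mathcal E-e(S)^p\le p\sum_{q\in S}(\Phi^++\Phi^-)(q,f_0(q))+p\sum_{j\in J:\ S\cap C_j\ne\emptyset}\Phi^+(o_j,y_j).\tag{9}$$

Each integral is confined to one block. To see this, suppose $x\le x'$ and $g(x')<\bar g(x)$. Then $W>0$ at both points, so both have $\hat s=\hat t=0$. Distinct grid squares on an antidiagonal contain no comparable points, and $h(x')=g(x')<\bar g(x)\le h(x)+1$. Hence $x$ and $x'$ share a block.

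Each integrand is at most $W^p$, so shallow points contribute at most $\eta^pr^2\beta$ to each integral. For a tall point $x$ there are three cases.

- If $x$ contributed to $\Phi^+(q,f_0(q))$, then $s(q)\le0$ and $f_0(q)=g(q)\le g(x)$. The tall contribution is thus zero.
- If $x$ contributes to $\Phi^-(q,f_0(q))$, then $W(q)>0$ and $t(q)\ge0$. So $q$ is tall and lies in the same unit cube as $x$. The tall contribution is at most $\alpha$.
- If $x$ contributes to $\Phi^+(o_j,y_j)$, then $x\in C_j$. The tall contribution is $V$.

Substituting these bounds and (8) into (9) proves the lemma. ∎

**Lemma B.3.** *In the unit domain and range, there is an $\varepsilon$ with $\tfrac34Am^{-p-2}\le\varepsilon^p\le m^{-p}$ at which every algorithm has ratio at least $cr$.*

*Proof.* Take $\varepsilon^p=m^{-5-p}(\mathcal E-nV/4)$. The stated bounds follow from $nV\le m^3A\le\mathcal E\le m^5$.

Put each index in $J$ independently with probability $1/r$. Then $|J|$ has mean $n$ and variance at most $n$. By Chebyshev's inequality, $|J|\ge n/2$ with probability at least $3/4$.

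Consider the first $T=\lfloor rn/(32C_1)\rfloor$ queries of any algorithm. Each enters at most one unvisited set $C_j$, and whether $j\in J$ is independent of the past. Hence $\mathbb EY\le T/r$, and the right-hand side of Lemma B.2 has expectation at most $nV/16$. Stopping requires it to be at least $nV/4$, which has probability at most $1/4$ by Markov's inequality.

With probability at least $1/2$, therefore, $|J|\ge n/2$ and the algorithm makes more than $T$ queries. For some fixed $J$ with $|J|\ge n/2$, its expected number of queries is then at least $rn/(64C_1)$. Lemma B.1 gives $N(f_J,\varepsilon)\le9n$. ∎

### B.3 Proof of Theorem 5.1

Here $k>p'$, so $k\ge2$ and $\lambda=(p(k-1)-k)/(p+2)$ lies in $(0,k-1)$. For a large integer $\nu$, take
$$\chi(z)=\operatorname{sgn}\Big(\sum_i\lfloor\nu z_i\rfloor-\nu+1\Big),\qquad n_0=\nu^k,\qquad r=\lfloor\nu^\lambda\rfloor,\qquad\eta=r\nu^{1-k}.$$
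The set $\{\chi=0\}$ consists of $\binom{\nu+k-2}{k-1}$ pairwise incomparable cubes of volume $\nu^{-k}$. Thus $\alpha\le\nu^{-k}$ and $V/r\ge\nu^{-k}/(k-1)!$. Moreover,
$$\eta^pr^2\beta\le r^{p+2}\nu^{-p(k-1)}\le\nu^{-k},$$
so (8) holds. Lemma B.3 gives a ratio of at least $c\nu^\lambda$ at an accuracy $\varepsilon\ge\nu^{-C}$ that tends to zero as $\nu\to\infty$. ∎

### B.4 Proof of Theorem 5.2

For a large integer $\nu$, let $\bar z_i$ be the smallest element of $\{2^{-\nu},\dots,1/2,1\}$ that exceeds $z_i$. Take
$$\chi(z)=\mathbf 1\Big[\prod_i\bar z_i>2^{-\nu}\Big],\qquad n_0=(\nu+1)^k,\qquad r=\nu^{k-1},\qquad\eta=1.$$
Then $\beta=0$ and $\alpha\le2^{-\nu}$. There are $\binom{\nu+k-1}{k-1}$ grid cells with $\prod_i\bar z_i=2^{-\nu}$, each of volume at least $2^{-\nu-k}$. Hence $V/r\ge2^{-\nu-k}/(k-1)!$, and (8) holds.

Lemma B.3 gives a ratio of at least $c\nu^{k-1}=c\nu^{d-4}$, at an accuracy that tends to zero and satisfies $\Lambda\le C\nu$. ∎
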